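# The Largest Gain From One-Sided Receiver Side Information in the Secure Broadcast Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the largest factor by which one-sided receiver side information can increase the individual secrecy sum capacity of a discrete memoryless broadcast channel with a passive eavesdropper. For two receivers, one of which knows the other's message, the supremum of this factor over all channels is $5/2$. The factor is at most $2$ for degraded channels, under joint secrecy, and without secrecy. For $K$ receivers, each knowing the messages of its predecessors, the supremum is $(K^2+1)/2$. Over channels in which every receiver is less noisy than the eavesdropper, it is the sum of the first $K$ harmonic numbers. The upper bounds convert an arbitrary code that uses side information into codes that do not. Explicit finite channels approach the bounds as their alphabets grow.

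## I. Introduction

### A. Background

Wyner [1] and Csiszár and Körner [2] showed how randomization at the transmitter hides a message from an eavesdropper. Carleial and Hellman [3] observed that independent messages can supply this randomization for one another when each needs to be secret only on its own. This requirement is called individual secrecy. Chen, Koyluoglu and Sezgin studied it for the broadcast channel without receiver side information [4]. The case in which each of two receivers knows the other's message was treated by the same authors [5] and by Mansour, Schaefer and Boche [6].

Tan, Ong and Asadi [7] considered one-sided side information, where only one receiver knows the other's message. They found the capacity region of the physically degraded deterministic channel. In that class, side information enlarges the region when the weaker receiver holds it and is useless when the stronger receiver holds it. Bounds for a state-dependent relative of this model appear in [8]. Without secrecy, capacity regions with receiver side information are known for several classes of channels [9], [10].

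These works do not say how large the advantage can be on a general channel. For two-sided side information there is no finite answer: sending $M_1\oplus M_2$ in public is individually secure, although the same channel has zero secrecy capacity without side information. For one-sided side information the answer turns out to be finite, and it can be found exactly without computing either capacity region.

The closest extremal result known to us is due to Yao and Jafar [11]. They showed that non-signaling assistance can multiply the ordinary sum capacity of a $K$-receiver broadcast channel by a factor approaching $K$. Their examples have triangular connectivity and a state unknown to the transmitter, and their converse adapts the aligned images bound of Davoodi and Jafar [12]. Our examples borrow both features and use an entropy comparison of the same kind.

### B. Contributions

Let receiver $k$ know the messages of receivers $1,\dots,k-1$. Define the *gain* as the ratio of the individual secrecy sum capacities with and without this side information. Writing $\eta_k=1+\frac12+\dots+\frac1k$, we prove that the supremum of the gain is as follows.

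| Class of channels | $K=2$ | General $K$ |
|---|---|---|
| All channels (Theorem 1) | $5/2$ | $(K^2+1)/2$ |
| Every receiver is less noisy than the eavesdropper (Theorem 2) | $5/2$ | $\eta_1+\dots+\eta_K\sim K\ln K$ |
| One receiver is less noisy than all other receivers (Proposition 1) | $2$ | $K$ |

The last row is elementary and covers the channels solved in [7]. The bound $K$ also holds for every channel under joint secrecy or without secrecy. Among these three settings, therefore, only individual secrecy allows a superlinear gain.

Both theorems bound each receiver's rate separately, and a single channel approaches all $K$ bounds at once. In the examples for Theorem 1, the better informed receivers are also the more capable ones.

### C. Paper Organization

Section II defines the model. Section III gives a layered coding scheme and constructs the extremal channels. Section IV determines the largest gain, and Section V concludes. The random coding analysis and the converse proofs are in the appendices.

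## II. System Model

All alphabets are finite and logarithms are to base $2$. We write $[a:b]=\{a,\dots,b\}$, $M_j^k=(M_j,\dots,M_k)$ and $M^k=M_1^k$, and likewise for other variables. Bold letters denote sequences over $n$ channel uses.

The memoryless channel $p(y_1,\dots,y_K,z|x)$ has $K\ge2$ legitimate receivers and an eavesdropper with output $Z$. Receiver $k$ observes $Y_k$, requests $M_k$ and knows $M^{k-1}$. For $K=2$ this is the model of [7] with the receiver labels interchanged.

*Definition 1:* A code of length $n$ with side information consists of:

- independent messages $M_k$, uniform on $[1:2^{nR_k}]$;
- a randomized encoder $p(\mathbf x|m^K)$, as used by the schemes in [4], [7]; and
- decoders that estimate $M_k$ from $(\mathbf Y_k,M^{k-1})$.

In a code without side information, decoder $k$ uses only $\mathbf Y_k$.

A rate tuple is achievable if some sequence of codes has vanishing error probability and
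$$I(M_k;\mathbf Z)=o(n)\quad\text{for every }k. \tag{1}$$
Let $C_{\rm SI}$ and $C_0$ be the suprema of the achievable sum rates with and without side information. When $C_0>0$, the gain is $C_{\rm SI}/C_0$.

Every code constructed below has $I(M_k;\mathbf Z)\to0$, while every converse uses only (1). The theorems therefore also hold if both capacities are defined with strong secrecy.

An output $Y$ is *less noisy* than $Y'$ if $I(V;Y)\ge I(V;Y')$ whenever $V\to X\to(Y,Y')$. It is *more capable* if $I(X;Y)\ge I(X;Y')$ for every input distribution. In the less noisy case, replacing the outputs one coordinate at a time gives
$$I(V;\mathbf Y|U)\ge I(V;\mathbf Y'|U)\quad\text{whenever }(U,V)\to\mathbf X\to(\mathbf Y,\mathbf Y'). \tag{2}$$

## III. Coding Scheme and Channel Construction

One scheme serves both directions of our results. As in [4], [7], it combines superposition coding with the secrecy codes of [1], [3].

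Fix independent random variables $V_1,\dots,V_J$ and a distribution $p(x|v^J)$. Layer $j$ has an index $i_j$ of rate $\rho_j$. This index consists of the messages placed in the layer and a uniform dummy component that fills the remaining rate. The codeword $\mathbf v_j$ depends on the whole prefix $i^j$.

**Lemma 1.** One sequence of codebooks meets any finite collection of requirements of the following two kinds.

(a) A receiver with output $Y$ recovers $i^k$ reliably if, for every $j\le k$, the components of $i_j^k$ that it does not know have total rate less than $I(V_j^k;Y|V^{j-1})$. In particular, it suffices that the unknown components of $i^k$ have total rate less than $I(V_k;Y|V^{k-1})$.

(b) A message $M$ of rate $R$ in layer $k$ satisfies $I(M;\mathbf Z)\to0$ if
$$\sum_{j\le\ell}\rho_j-R\,\mathbb 1\{k\le\ell\}>I(V^\ell;Z)\quad\text{for all }\ell\in[1:J]. \tag{3}$$

*Proof:* See Appendix A. ∎

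We now construct the channels. Fix an integer $q\ge2$ and positive integers $u_1,\dots,u_K$. Put $\lambda=\log q$, $r_0=0$ and $r_k=u_1+\dots+u_k$. The input is
$$X=(A_1,\dots,A_K),\qquad A_k\in[1:q]^{r_k}.$$

A *level-$k$ probe* is a symbol $F(A^k)$, where $F$ is uniform over all functions from the alphabet of $A^k$ to $[1:q]$. For each $k$, the channel produces a group $B_k$ of $r_{k-1}$ level-$k$ probes and a group $E_k$ of $u_k$ further level-$k$ probes. The group $B_1$ is empty.

The functions are drawn independently for every probe and every channel use, and the transmitter does not know them. Let $S$ be the list of functions in one channel use, and let $B=(B_1,\dots,B_K)$. The outputs are
$$Z=(S,B),\qquad Y_k=\begin{cases}(S,B_k,E_k)&\text{in the type I channel},\\ (S,B,E_k)&\text{in the type II channel}.\end{cases}$$
Both are discrete memoryless broadcast channels.

With side information, almost all of $A_k$ can carry the message $M_k$.

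**Lemma 2.** If $\lambda\ge(K+2)2^K$, then the rates
$$R_k=r_k\lambda-(K+2)2^{k-1},\qquad k\in[1:K], \tag{4}$$
are achievable with side information on both channels. On the type II channel, receiver $k\ge2$ needs only $M_{k-1}$.

*Proof:* Apply Lemma 1 with independent uniform $V_k=A_k$.

Given $A^{k-1}$, two independent copies of $A_k$ agree on $m\le r_k$ level-$k$ probes with probability at most $q^{-r_k}+q^{-m}\le2q^{-m}$, averaged over $S$. Entropy is at least the negative logarithm of the collision probability. By Jensen's inequality,
$$H(B_k|A^{k-1},S)\ge r_{k-1}\lambda-1,\qquad H(B_k,E_k|A^{k-1},S)\ge r_k\lambda-1. \tag{5}$$
Since $B^{k-1}$ is a function of $(A^{k-1},S)$, the chain rule gives
$$I(A^\ell;Z)\le\sum_{k=1}^K r_{k-1}\lambda-\sum_{k>\ell}H(B_k|A^{k-1},S)\le\sum_{j<\ell}r_j\lambda+K-\ell. \tag{6}$$

Place $M_k$ in layer $k$. Choose the dummy rates so that their total over the first $k$ layers is $d_k=(K+2)2^{k-1}-2$. Then $R_k+d_k=r_k\lambda-2$.

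The rates (4) are positive and increase with $k$. For every message, the left side of (3) is therefore at least
$$d_\ell+\sum_{j<\ell}R_j=\sum_{j<\ell}r_j\lambda+K.$$
This exceeds (6), so every message is secret.

If receiver $k$ knows $M^{k-1}$, the unknown components of $i^k$ have rate $r_k\lambda-2$. By (5), this is less than $I(A_k;Y_k|A^{k-1})$, so decoding succeeds.

Finally, suppose that receiver $k$ of the type II channel knows only $M_{k-1}$. For $j\le k$, the unknown components of $i_j^k$ have rate at most $\sum_{t=j}^{k-2}R_t+r_k\lambda-2$. The chain rule and (5) give
$$I(A_j^k;Y_k|A^{j-1})\ge H(B_j^k,E_k|A^{j-1},S)\ge\sum_{t=j}^{k-2}(r_t\lambda-1)+r_k\lambda-1,$$
which is larger. Hence Lemma 1(a) applies again. ∎

For suitable $u_k$, removing the side information reduces the entire sum rate to about what receiver 1 obtains in (4).

**Lemma 3.** We have $C_0\le u_1\lambda$ for

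(a) the type I channel with $u_2=1$ and $u_k=2$ for all $k\ne2$; and

(b) the type II channel with $u_k=K!/k$.

*Proof:* See Appendix B. ∎

## IV. The Largest Gain in General and in Some Special Cases

**Theorem 1.** On every channel, every tuple achievable with side information satisfies
$$R_1\le C_0,\qquad R_k\le\left(k-\tfrac12\right)C_0\quad(2\le k\le K). \tag{7}$$
For every $\epsilon>0$, some channel with $C_0>0$ has an achievable tuple in which every rate is at least $1-\epsilon$ times its bound in (7). The channel can be chosen with $Y_k$ more capable than $Y_{k-1}$ for all $k\ge2$. Consequently,
$$\sup\frac{C_{\rm SI}}{C_0}=\frac{K^2+1}{2}.$$

*Proof:* The bounds (7) are proved in Appendix C. Here we show that they are tight.

Take the channel of Lemma 3(a), for which $r_1=2$, $r_k=2k-1$ for $k\ge2$, and $C_0\le2\lambda$. The rates (4) satisfy $R_k/(2\lambda)\to r_k/2$ as $q\to\infty$, and these limits are the coefficients in (7). Also $C_0\ge R_1>0$.

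The more capable ordering is verified in Appendix B. The coefficients in (7) sum to $(K^2+1)/2$. ∎

*Remark 1:* For $K=2$, the example has five input symbols. Receiver 1 sees two probes of the first two symbols. Receiver 2 sees three probes of all five, and the eavesdropper sees two of those three. The pair $(2\lambda-4,\,3\lambda-8)$ is achievable with side information, whereas $C_0\le2\lambda$. The gain is thus at least $5/2-6/\lambda$ for $\lambda\ge16$.

*Remark 2:* The finding of [7] that side information belongs at the weaker receiver depends on degradedness. At a more capable receiver, side information can give a larger gain than it gives on any degraded channel.

Next we consider the classical situation in which the eavesdropper has the worst channel.

**Theorem 2.** If every $Y_k$ is less noisy than $Z$, then every tuple achievable with side information satisfies
$$R_k\le\eta_kC_0,\qquad k\in[1:K]. \tag{8}$$
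For every $\epsilon>0$, some channel with $C_0>0$ has an achievable tuple with $R_k\ge(1-\epsilon)\eta_kC_0$ for all $k$. In this channel $Z$ is a function of each $Y_k$, and receiver $k\ge2$ uses only $M_{k-1}$ as side information. Consequently, over this class,
$$\sup\frac{C_{\rm SI}}{C_0}=\sum_{k=1}^K\eta_k=(K+1)\eta_K-K.$$

*Proof:* The bounds (8) are proved in Appendix C. For tightness, take the channel of Lemma 3(b). It has $r_k=K!\,\eta_k$ and $C_0\le K!\,\lambda$. Apply Lemma 2 and let $q\to\infty$. As before, $C_0\ge R_1>0$. ∎

The following simple bounds show where gains above $K$ cannot occur.

**Proposition 1.** The gain is at most $K$ in each of the following cases:

(a) one legitimate receiver is less noisy than all the other legitimate receivers;

(b) both capacities are defined under joint secrecy, $I(M^K;\mathbf Z)=o(n)$, or both without secrecy.

In case (a), a physically degraded deterministic channel attains $K$.

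*Proof:* The bounds are proved in Appendix C. For equality, let $X=(X_1,\dots,X_K)$ consist of bits. Let $Y_1=X$, and let $Y_k=Z=X_2^K$ for $k\ge2$. Without side information only receiver 1 can have a positive rate, and $C_0=1$. With side information, the choice $X_1=M_1$ and $X_k=M_1\oplus M_k$ gives sum rate $K$. For $K=2$ this is an instance of [7, Theorem 2]. ∎

*Remark 3:* The sum-rate upper bounds apply to every acyclic pattern of known messages, since after relabeling such a pattern is contained in ours. A pattern with a directed cycle admits no finite bound: publish the XORs of consecutive messages around the cycle.

## V. Conclusion

Under individual secrecy, one-sided side information increases the two-receiver sum capacity by a factor of at most $5/2$, and no smaller constant holds for all channels. For $K$ receivers, the sharp factor is $(K^2+1)/2$ in general and $\eta_1+\dots+\eta_K$ when every receiver is less noisy than the eavesdropper. The examples approach these values as their alphabets grow. We have not determined the largest gain for a fixed alphabet size or for each individual acyclic pattern.

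## Appendix A

*Proof of Lemma 1:*

**Codebook generation.** For every $j$ and every prefix $i^j$, independently draw $\mathbf v_j(i^j)$ with i.i.d. entries from $p(v_j)$.

**Encoding.** Draw the dummy components and pass the $J$ selected codewords through $p(x|v^J)$, symbol by symbol.

**Decoding and error probability.** The receiver looks for the unique $i^k$ that agrees with the components it knows and whose first $k$ codewords are jointly typical with $\mathbf Y$. Averaged over codebooks, the true tuple passes this test with probability tending to one.

Consider a candidate that first differs from the true tuple in layer $j$. Its codewords in layers $j,\dots,k$ are independent of the true codewords and of $\mathbf Y$. By the joint typicality lemma [13], it passes with probability at most $2^{-n[I(V_j^k;Y|V^{j-1})-\delta]}$, where $\delta>0$ can be made arbitrarily small. A union bound proves (a). The last sentence of (a) follows from $I(V_j^k;Y|V^{j-1})\ge I(V_k;Y|V^{k-1})$.

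**Individual secrecy.** We use the Jensen argument for soft covering from [14]. Fix $M=m$, and let $P_m$ be the distribution of $\mathbf Z$ for a given codebook. Let $\nu_\ell$ count the prefixes $i^\ell$ consistent with $m$, with $\nu_0=1$. The exponential rate of $\nu_\ell$ is the left side of (3).

Condition on the transmitted tuple, its codewords and $\mathbf Z$. At most $\nu_J/\nu_\ell$ tuples consistent with $m$ have a longest common prefix of length $\ell$ with the transmitted tuple. For each of them, the conditional mean of the likelihood of $\mathbf Z$ is $p(\mathbf Z|\mathbf V_1,\dots,\mathbf V_\ell)$, where $p$ denotes the i.i.d. law. Jensen's inequality gives
$$\mathbb E\,D(P_m\|p_Z^{\otimes n})\le\mathbb E\log\left(1+\sum_{\ell=1}^J\frac{p(\mathbf Z|\mathbf V_1,\dots,\mathbf V_\ell)}{\nu_\ell\,p(\mathbf Z)}\right).$$

The logarithm of the $\ell$th likelihood ratio is a sum of $n$ bounded i.i.d. terms with mean $I(V^\ell;Z)$. By (3) and Hoeffding's inequality, the sum over $\ell$ is exponentially small outside an event of exponentially small probability. On that event the outer logarithm is $O(n)$. The right side therefore tends to zero.

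Since $I(M;\mathbf Z)$ is at most the average of $D(P_m\|p_Z^{\otimes n})$ over $m$, the expected leakage vanishes. The expected sum of all the error probabilities and leakages then vanishes, so one sequence of codebooks meets all the requirements. ∎

## Appendix B

This appendix bounds $C_0$ for the constructed channels. Fix any code without side information. All entropies and mutual informations below are conditioned on all the random functions, which are independent of the messages and the input.

Let $T$ be any collection of messages and groups $\mathbf B_j$. Define $h_k(m|T)$ as the entropy, given $T$, of $m$ additional level-$k$ probes at each of the $n$ channel uses, formed with fresh independent functions. Any $m$ actual level-$k$ probe sequences outside $T$ have this same conditional entropy. For example, $H(\mathbf E_k|T)=h_k(u_k|T)$.

**Lemma 4.** For every joint distribution of the messages and the input:

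(a) $h_k(m|T)$ is nondecreasing and concave in $m$, with $0\le h_k(m|T)\le nm\lambda$;

(b) $h_k(m|T)\ge h_{k-1}(m|T)$ for $k\ge2$.

*Proof:* The increment $h_k(m+1|T)-h_k(m|T)$ is the entropy of one probe sequence given $T$ and $m$ others. It lies in $[0,n\lambda]$. It is nonincreasing in $m$ because the probe sequences are exchangeable and conditioning reduces entropy. This proves (a).

For (b), let $(A,A')$ have any distribution. Let $F$ and $F'$ be uniform random functions into $[1:q]$, independent of $(A,A')$. We claim that
$$H(F(A,A')|F)\ge H(F'(A)|F'). \tag{9}$$
For each $a$, draw $\sigma(a)$ from $p(a'|a)$, with $\sigma$ independent of $(A,F)$. Then $(A,\sigma(A))$ has the distribution of $(A,A')$, so
$$H(F(A,A')|F)=H(F(A,\sigma(A))|F)\ge H(F(A,\sigma(A))|F,\sigma).$$
For every fixed $\sigma$, the map $a\mapsto F(a,\sigma(a))$ is a uniform random function. The last expression thus equals $H(F'(A)|F')$, which proves (9).

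Now raise the $nm$ probes from level $k-1$ to level $k$, one at a time. At each step, condition on $T$, the other probes and all other functions. The function being replaced is independent of these variables and the input. Applying (9) under each conditional distribution shows that the joint entropy does not decrease. ∎

With $n=1$ and $T$ empty, Lemma 4 gives, for the type I channel and every input distribution,
$$I(X;Y_k)=h_k(r_k)\ge h_{k-1}(r_{k-1})=I(X;Y_{k-1}).$$
This is the more capable ordering claimed in Theorem 1.

*Proof of Lemma 3:* Let $(R_1,\dots,R_K)$ be achievable without side information.

**A bound for the first $J$ receivers.** Suppose that $u_k=u_1/k$ for all $k\le J$. Put $T_k=(M_k^J,\mathbf B)$, so that $T_{J+1}=\mathbf B$, and put $g_k=H(M_k|T_{k+1})$. Secrecy gives
$$nR_k\le H(M_k|\mathbf B)+o(n)\le\sum_{j=k}^Jg_j+o(n).$$
Summing over $k$,
$$n\sum_{k\le J}R_k\le\sum_{k\le J}kg_k+o(n)=u_1\sum_{k\le J}\frac{g_k}{u_k}+o(n). \tag{10}$$

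On either channel, $M_k$ can be decoded from $(\mathbf B,\mathbf E_k)$ and the functions. By Fano's inequality,
$$g_k\le I(M_k;\mathbf E_k|T_{k+1})+o(n)=h_k(u_k|T_{k+1})-h_k(u_k|T_k)+o(n). \tag{11}$$
For $2\le k\le J$ we have $u_k\le u_{k-1}$, so the two parts of Lemma 4 give
$$\frac{h_k(u_k|T_k)}{u_k}\ge\frac{h_k(u_{k-1}|T_k)}{u_{k-1}}\ge\frac{h_{k-1}(u_{k-1}|T_k)}{u_{k-1}}.$$
After substituting (11) into (10), the sum therefore telescopes:
$$n\sum_{k\le J}R_k\le J\,h_J(u_J|\mathbf B)+o(n). \tag{12}$$

**Part (b).** Take $J=K$. The right side of (12) is at most $nKu_K\lambda+o(n)=nu_1\lambda+o(n)$.

**Part (a).** For $k\ge2$, put $\phi_k=h_k(2|\mathbf B_{k+1}^K)$. Apply (12) with $J=2$. Since $B_2$ consists of two level-2 probes, concavity gives
$$n(R_1+R_2)\le2\left[h_2(3|\mathbf B_3^K)-h_2(2|\mathbf B_3^K)\right]+o(n)\le\phi_2+o(n). \tag{13}$$

For $k\ge3$, let $\mathbf B'$ consist of two of the $r_{k-2}\ge2$ probe sequences in $\mathbf B_{k-1}$. Put $T=\mathbf B_k^K$. The message $M_k$ is decodable from $(\mathbf E_k,T)$ and secret from $(\mathbf B',T)$. Hence
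$$\begin{aligned}
nR_k&\le I(M_k;\mathbf E_k|T)-I(M_k;\mathbf B'|T)+o(n)\\
&=h_k(2|T)-h_{k-1}(2|T)-\left[h_k(2|M_k,T)-h_{k-1}(2|M_k,T)\right]+o(n)\\
&\le\phi_k-\phi_{k-1}+o(n).
\end{aligned}$$
In the last step, the bracket is nonnegative by Lemma 4(b), $h_{k-1}(2|T)=\phi_{k-1}$ by definition, and $h_k(2|T)\le\phi_k$ because conditioning reduces entropy.

Adding these bounds to (13) gives $n\sum_kR_k\le\phi_K+o(n)\le2n\lambda+o(n)$. ∎

*Remark 4:* The suprema in Theorems 1 and 2 are also approached by linear fading channels over $\mathbb F_q$. Replace every probe function by a uniform linear form. Lemma 2 and Lemma 4(a) are unchanged. Let $F$ be such a form, let $f$ be any function with at most $q$ values, and let $P$ be the distribution of $f(A)$. Using Jensen's inequality in the first and last steps,
$$H(F(A)|F)\ge-\mathbb E\log\left(p(A)+\tfrac1q\right)\ge-\mathbb E\log\left(P(f(A))+\tfrac1q\right)\ge H(f(A))-1.$$
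Thus (9) holds with a loss of one bit, and the bounds of Lemma 3 increase by a constant depending only on $K$. We do not claim the more capable ordering for this variant.

## Appendix C

This appendix proves the upper bounds on the gain. The method is to treat the messages of an arbitrary code with side information as auxiliary random variables for the $n$-fold channel.

We need two inner bounds without side information. Part (a) below is the $j$-receiver form of the primitive scheme in [4, Theorem 4 of the arXiv version].

**Lemma 5.** The following hold for every $n$.

(a) Let $V\to\mathbf X\to(\mathbf Y_1,\dots,\mathbf Y_K,\mathbf Z)$. If $j$ receivers satisfy $I(V;\mathbf Y_k)-I(V;\mathbf Z)\ge t$, then
$$nC_0\ge\min\{jt,\ t+I(V;\mathbf Z)\}.$$

(b) Let $\mathbf X$ be generated from independent $V_1,V_2$, and let $k\ge2$. Put
$$e=I(V_1;\mathbf Z),\quad a=I(V_1;\mathbf Y_1)-e,\quad b=I(V_2;\mathbf Y_k|V_1),\quad c=b-I(V_1,V_2;\mathbf Z).$$
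If $a,c>0$, then
$$nC_0\ge\min\{b-e,\ c+\min(a,c)\}.$$

*Proof:* Apply Lemma 1 to the $n$-fold channel, giving rate zero to the receivers not involved.

For (a), we may assume $t>0$. Use one layer of rate $t+I(V;\mathbf Z)-\delta$. Place $j$ messages in it, each of rate $\min\{t,(t+I(V;\mathbf Z))/j\}-2\delta$. They fit in the layer, all $j$ receivers decode it, and (3) holds. Let $\delta\to0$.

For (b), note that $b-e\ge c>0$. Choose any $\alpha,\beta\ge0$ with
$$\alpha<\min(a,c),\qquad\beta<c,\qquad\alpha+\beta<b-e.$$
Place a message of rate $\alpha$ for receiver 1 in layer 1, and one of rate $\beta$ for receiver $k$ in layer 2. Set $\rho_1=\alpha+e+\delta$ and $\rho_1+\rho_2=b-\delta$.

For small $\delta>0$, we have $\rho_2\ge\beta$, $\rho_1<I(V_1;\mathbf Y_1)$ and $\rho_1+\rho_2<b$. Both messages therefore fit and are decoded. Condition (3) holds because $\rho_1-\alpha>e$ and $b-\delta-\max(\alpha,\beta)>b-c$. Taking the supremum of $\alpha+\beta$ proves (b). ∎

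Now fix a sequence of codes with side information achieving $(R_1,\dots,R_K)$. Pass to a subsequence along which the limits
$$w_k=\lim\tfrac1nH(M_k|M^{k-1},\mathbf Z)$$
exist, and put $W_k=w_1+\dots+w_k$. Secrecy and the chain rule give
$$w_1=R_1,\qquad 0\le w_k\le R_k\le W_k,\qquad\lim\tfrac1nI(M^k;\mathbf Z)=\sum_{j\le k}R_j-W_k. \tag{14}$$

Fano's inequality gives
$$I(M_k;\mathbf Y_k|M^{k-1})-I(M_k;\mathbf Z|M^{k-1})\ge nw_k-o(n). \tag{15}$$
The same inequality holds conditionally on some value of $M^{k-1}$. Fix that value and apply Lemma 5(a) with $V=M_k$ and $j=1$. This yields
$$w_k\le C_0. \tag{16}$$
Together, (14) and (16) give $R_k\le kC_0$. The sharp bounds require codes that serve several receivers at once.

*Proof of Theorem 1 (Converse):* We have $R_1=w_1\le C_0$. If every rate is at most $C_0$, then (7) holds. Otherwise, let $k\ge2$ be the first index with $R_k>C_0$, and put
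$$s=W_k-\sum_{j<k}R_j.$$
By (14) and (16), $s\le w_k\le C_0$. We claim that
$$R_1+s\le\tfrac32C_0. \tag{17}$$

This is immediate if $s\le0$ or $R_1=0$. Otherwise, apply Lemma 5(b) with $V_1=M_1$ and $V_2=M_2^k$. Reliability and secrecy give
$$e=o(n),\qquad a=nR_1-o(n),\qquad b\ge I(M_k;\mathbf Y_k|M^{k-1})=nR_k-o(n).$$
By (14), we also have $c\ge ns-o(n)$. Therefore
$$C_0\ge\min\{R_k,\ s+\min(R_1,s)\}.$$
Since $R_k>C_0$, it follows that $s+\min(R_1,s)\le C_0$. The smaller of $R_1$ and $s$ is thus at most $C_0/2$, while the larger is at most $C_0$. This proves (17).

By the choice of $k$,
$$W_k\le R_1+s+(k-2)C_0\le\left(k-\tfrac12\right)C_0.$$
For $j\ge k$, (14) and (16) give $R_j\le W_k+(j-k)C_0\le(j-\frac12)C_0$. For $j<k$, we already have $R_j\le C_0$. ∎

*Proof of Theorem 2 (Converse):* Expand $I(M^K;\mathbf Y_k)-I(M^K;\mathbf Z)$ by the chain rule. Every term is nonnegative by (2), and the $k$th term is bounded by (15). Hence
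$$I(M^K;\mathbf Y_k)-I(M^K;\mathbf Z)\ge nw_k-o(n)\quad\text{for every }k. \tag{18}$$
Put $L=\lim\frac1nI(M^K;\mathbf Z)=\sum_j(R_j-w_j)$. Every summand is nonnegative, so $R_k\le w_k+L$.

Suppose that $R_k>\eta_kC_0$ for some $k$. Then $W_k>\eta_kC_0$. For some $j\le k$, the $j$th largest of $w_1,\dots,w_k$, say $t$, must therefore exceed $C_0/j$.

By (18) and Lemma 5(a) with $V=M^K$, we have $C_0\ge\min\{jt,t+L\}$. Since $jt>C_0$, this forces
$$L\le C_0-t<\left(1-\tfrac1k\right)C_0.$$
It follows that $R_k\le w_k+L<(2-\frac1k)C_0$. But $\eta_k\ge1+\frac{k-1}{k}=2-\frac1k$, which is a contradiction. ∎

*Proof of Proposition 1 (Converse):* In case (a), let $Y$ be the least noisy legitimate output. By (2) and Fano's inequality, $H(M_k|M^{k-1},\mathbf Y)=o(n)$ for every $k$. Summing gives $H(M^K|\mathbf Y)=o(n)$, so
$$I(M_k;\mathbf Y)-I(M_k;\mathbf Z)\ge nR_k-o(n).$$
Lemma 5(a) with $j=1$ gives $R_k\le C_0$ for every $k$.

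In case (b), joint secrecy gives $w_k=R_k$. The code used to prove (16) carries a single message and is therefore jointly secure. Each $R_k$ is thus at most the joint secrecy sum capacity without side information. Taking $Z$ constant covers the case without secrecy. ∎
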